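# Noise Folding Beyond Least Squares: The Sharp Law for Non-Gaussian Signal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive sensing (CS) lowers the sampling rate at the price of noise folding. Davenport, Laska, Treichler, and Baraniuk showed that subsampling by a factor $\rho$ with a suitable restricted isometry multiplies the error of oracle-assisted least squares by about $\rho$. When the noise is not Gaussian, least squares need not be optimal, and the Cramér–Rao bound leaves room for an arbitrarily large gain from nonlinear recovery. This paper determines how much can actually be gained. For independent, identically distributed noise with a regular density, we show that every measurement matrix and every recovery algorithm lose a factor of at least $(1-o(1))\rho$. Under a Poincaré inequality we also find the next term. For sufficiently sparse signals and large even $\rho$, the smallest possible loss is
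$$\rho-(1+o(1))\,\frac{\kappa_r^2}{4\,(r-1)!}\,\rho^{3-r},$$
where $\kappa_r$ is the first nonzero standardized cumulant of the noise of order $r\ge3$. Some regularity is necessary, since discrete noise need not fold at all.

## 1 Introduction

A CS receiver mixes the noise from its entire input band into a small number of measurements. The main theorem of [1] quantifies the effect: each octave of subsampling costs 3 dB of signal-to-noise ratio (SNR). That theorem applies to any white noise, but it concerns one algorithm, oracle-assisted least squares, and one class of matrices. The lower bounds in [3, 4] cover all algorithms, but they assume Gaussian noise.

This leaves a real gap. In ordinary regression with non-Gaussian errors, nonlinear estimators improve on least squares by a factor approaching the standardized Fisher information of the noise, which can be arbitrarily large. One might hope to combine such an estimator with a well-designed matrix and recover much of the folding loss.

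We show that this is impossible at high subsampling, and we compute the small gain that remains. For the matrices of [1], no algorithm improves the lower bound of that paper by more than an explicit additive constant. For arbitrary matrices, the 3 dB law holds with leading constant one. Our main result, Theorem 4.3, gives the exact next term. For skewed noise, for example, the best matrix and algorithm reduce the loss from $\rho$ to $\rho-(\text{skewness})^2/8+o(1)$.

Section 2 lists our assumptions, and Section 3 reviews the background. Section 4 presents the results and compares them with earlier work. Section 5 applies them to a receiver design, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Working Assumptions

We observe
$$y=R(\alpha+n),$$
where $R\in\mathbb R^{M\times B}$, the signal $\alpha$ has support $\Lambda$ of size $W$, and $1\le W\le M\le B$. The subsampling factor is $\rho=B/M$.

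The entries of $n$ are independent copies of a zero-mean random variable $\xi$ with finite variance. All SNR ratios below are invariant under scaling, so we take $\mathbb E\xi^2=1$. We use two further conditions.

- *Regularity.* The noise is *regular* if $\xi$ has an absolutely continuous density $p$ on $\mathbb R$, the set $\{p>0\}$ is an interval, and the Fisher information $J=\int_{\{p>0\}} (p')^2/p$ is finite. Gaussian thermal noise plus any independent disturbance of finite variance is regular.
- *Poincaré inequality.* For the second-order result we also require $\operatorname{Var}\varphi(\xi)\le C_P\,\mathbb E\varphi'(\xi)^2$ for some $C_P<\infty$ and all smooth $\varphi$. Log-concave laws and finite Gaussian mixtures satisfy this condition.

The Poincaré inequality implies exponential tails. Under it, a non-Gaussian $\xi$ therefore has a first nonzero cumulant $\kappa_r$ of order $r\ge3$.

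## 3 Background

### 3.1 Oracle-assisted recovery

The ratio of the in-band input SNR to the recovered SNR is
$$\frac{\mathrm{ISNR}}{\mathrm{RSNR}}=\frac{\mathbb E\|\widehat\alpha-\alpha\|^2}{W}.$$
Write $\mathcal L_{\rm LS}(R,\Lambda)$ for its value when $\widehat\alpha|_\Lambda=R_\Lambda^\dagger y$ and $\widehat\alpha|_{\Lambda^c}=0$. Theorem 4.3 of [1] states that if $RR^T=\rho I$ and $R$ has the restricted isometry property (RIP) of order $W$ with constant $\delta$, then
$$\frac{\rho}{1+\delta}\le\mathcal L_{\rm LS}(R,\Lambda)\le\frac{\rho}{1-\delta}.\tag{1}$$

We study the loss of the best algorithm and its average over supports:
$$\mathcal L(R,\Lambda)=\inf_{\widehat\alpha}\ \sup_{\operatorname{supp}\alpha=\Lambda}\frac{\mathrm{ISNR}}{\mathrm{RSNR}},\qquad 
\mathcal L(R)=\binom BW^{-1}\sum_{|\Lambda|=W}\mathcal L(R,\Lambda).$$
The estimator may depend on $R$, on $\Lambda$, and on the noise law. A lower bound on $\mathcal L(R)$ thus applies also to the worst support, and to receivers that have no oracle.

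If $R_\Lambda$ is rank deficient, then $\mathcal L(R,\Lambda)=\infty$. Otherwise the loss is given by the classical minimax property of the Pitman estimator [12].

**Lemma 3.1.** *Suppose that $R_\Lambda$ has full column rank. Put $L=R_\Lambda^\dagger Rn$ and $T=(I-R_\Lambda R_\Lambda^\dagger)Rn$. Then*
$$\mathcal L(R,\Lambda)=\frac1W\sum_{i\in\Lambda}\ \inf_{\varphi\in C_c^\infty}\mathbb E\big(L_i-\varphi(T)\big)^2.$$

In words, a receiver can improve on least squares only by predicting the least-squares error $L$ from the residual $T$.

### 3.2 Stein kernels and orthogonal decompositions

Let the noise be regular, and let $L_0^2$ be the space of functions with $\mathbb Eg(\xi)=0$ and $\|g\|^2=\mathbb Eg(\xi)^2<\infty$. The *kernel* of $g\in L_0^2$ is
$$\theta_g(x)=\frac1{p(x)}\int_x^\infty g(t)p(t)\,dt .$$
By Fubini's theorem, every $\varphi$ with a bounded continuous derivative satisfies
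$$\mathbb E[g(\xi)\varphi(\xi)]=\mathbb E[\theta_g(\xi)\varphi'(\xi)].\tag{2}$$
In particular, $\mathbb E\theta_g=\mathbb E[\xi g(\xi)]$. The score $\psi=-p'/p$ has kernel $1$ and $\|\psi\|^2=J$. The kernel $\theta_{\rm id}$ of $g(x)=x$ is the usual Stein kernel.

Bounded functions in $L_0^2$ with compact support in $\{p>0\}$ are dense in $L_0^2$ and have bounded kernels. Under the Poincaré inequality, (2) and duality give $\|\theta_g\|^2\le C_P\|g\|^2$ for every $g\in L_0^2$, as in [13].

We also use the Hoeffding decomposition $f=\sum_Af_A$ of a square-integrable function of independent variables [16]. Its terms are orthogonal, and for $g_j\in L_0^2$,
$$\Big|\mathbb E\Big[f\prod_{j\in A}g_j(n_j)\Big]\Big|\le\|f_A\|\prod_{j\in A}\|g_j\|.\tag{3}$$
We write $|f|_t^2=\sum_{|A|=t}\|f_A\|^2$.

## 4 Impact of Non-Gaussian Noise on CS-Based Acquisition Systems

### 4.1 Functions of the measurements

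A smooth function of $Rn$ has its gradient in the row space of $R$. For a subspace $V\subseteq\mathbb R^N$, let $\mathcal F(V)$ be the set of smooth $f$ such that $\nabla f\in V$ everywhere and every derivative of positive order is bounded.

It will be useful to allow weights $D=\operatorname{diag}(d_1,\dots,d_N)$ with $0\le d_j\le1$. Let $P$ be the orthogonal projection onto $DV$, and call $\ell_j=P_{jj}$ the *leverage* of coordinate $j$. Then
$$\sum_jP_{ij}^2=\ell_i,\qquad\text{and}\qquad z_j^2\le\ell_j\|z\|^2\quad\text{for all }z\in DV.\tag{4}$$

**Lemma 4.1.** *Suppose that the noise is regular and that $\ell_j\le\epsilon<1$ for all $j$. Let $g\in L_0^2$ satisfy $\mathbb E[\xi g(\xi)]=1$ and $\|\theta_g\|<\infty$. Then every $f\in\mathcal F(V)$ satisfies*
$$\big\|\mathbb E[D\nabla f(n)]\big\|^2\le\Big(\|g\|^2+2J\operatorname{Var}(\theta_g)\frac{\epsilon}{1-\epsilon}\Big)\,\mathbb Ef(n)^2 .$$

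The choice $g=\psi$ gives the Cramér–Rao constant $J$. When the leverages are small, choosing $g(x)\approx x$ gives a constant close to $1$, whatever the dimension of $V$.

### 4.2 Impact of nonlinear recovery for a given matrix

Define $K=2J\operatorname{Var}(\theta_{\rm id})$. This constant vanishes for Gaussian noise and is finite under the Poincaré inequality.

**Theorem 4.1.** *Suppose that the noise is regular with $K<\infty$, that $RR^T=\rho I$, and that every column of $R$ has squared norm at most $\mu\rho$, where $\mu<1$. Then, whenever $R_\Lambda$ has full column rank,*
$$\frac{\mathcal L_{\rm LS}(R,\Lambda)}{1+K\mu/(1-\mu)}\le\mathcal L(R,\Lambda)\le\mathcal L_{\rm LS}(R,\Lambda).\tag{5}$$
*Moreover, any $R$ that satisfies the hypotheses of (1) has, for every support,*
$$\frac{\rho}{1+\delta}-\max(K,1)\le\mathcal L(R,\Lambda)\le\frac{\rho}{1-\delta}.\tag{6}$$

*Proof.* Write $L_i=a^Tn$ and let $f=L_i-\varphi(T)$. Since $R_\Lambda^\dagger RR^T(I-R_\Lambda R_\Lambda^\dagger)=0$, the vector $a$ is orthogonal to the linear forms defining $T$. Hence $a^T\nabla f=\|a\|^2$, and so
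$$\|\mathbb E\nabla f\|^2\ge\|a\|^2=\mathbb EL_i^2.$$
Apply Lemma 4.1 to the row space of $R$, with $D=I$, $g(x)=x$, and $\epsilon=\mu$. Lemma 3.1 then gives (5).

For (6), put $x=\rho/(1+\delta)$. We may assume that $x>1$. The RIP allows us to take $\mu=1/x$, so (1) and (5) give
$$\mathcal L(R,\Lambda)\ge x-\frac{Kx}{x-1+K}\ge x-\max(K,1).\qquad\square$$

The proof of (5) does not require the noise to be independent in the sparsity basis. If $n=\Psi n'$, where $\Psi$ is orthogonal and $n'$ satisfies our assumptions, the same argument applies with $\mu$ computed from the columns of $R\Psi$. This covers Fourier-sparse signals in noise that is independent across time.

### 4.3 Noise folding for arbitrary matrices

We now remove all conditions on $R$. The natural scale for the loss is
$$\rho_W=\frac Nk\ge\rho,\qquad\text{where } N=B-W+1\text{ and } k=M-W+1 .$$
For a subspace $V\subseteq\mathbb R^N$, define
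$$v_i(V)=\inf\{\mathbb Ef(n)^2:\ f\in\mathcal F(V),\ \partial_if\equiv1\},$$
with $\inf\emptyset=\infty$.

**Lemma 4.2.** *Every $R$ satisfies $\mathcal L(R)\ge\inf_{\dim V\le k}\frac1N\sum_{i=1}^Nv_i(V)$.*

*Proof.* We may assume that every $R_\Lambda$ has full column rank. For $|S|=W-1$, let $V_S$ consist of the vectors in the row space of $R$ that vanish on $S$. It has dimension at most $k$ and lives on $N$ coordinates.

If $\Lambda=S\cup\{i\}$, then $f=L_i-\varphi(T)$ belongs to $\mathcal F(V_S)$ and has $\partial_if\equiv1$. Apply Lemma 3.1, and average first over $i\notin S$ and then over $S$. $\square$

An arbitrary subspace may have coordinates of large leverage. We handle them with the reweighting idea of Cohen et al. [15], in the following form.

**Lemma 4.3.** *Let $\dim V\le k$ and $0<\epsilon<1$. There exist weights $D$ and a set $H$ such that $d_j=1$ for $j\notin H$, $\ell_j\le\epsilon$ for all $j$, and*
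$$\epsilon|H|+\sum_{j\notin H}\ell_j\le k.\tag{7}$$

If $\ell_i=0$ for some $i\notin H$, then $v_i(V)=\infty$. All our lower bounds are then trivial, so we exclude this case.

**Theorem 4.2.** *Suppose that the noise is regular. For every $\eta>0$ there is a $\rho_0$, depending only on $\eta$ and the noise law, such that if $\rho_W\ge\rho_0$, then every $R$ satisfies*
$$\mathcal L(R)\ge(1-\eta)\rho_W .$$
*If $M\ge W+2$, some $R$ satisfies $\mathcal L(R)\le(B-W-1)/(M-W-1)$.*

*Proof.* By the density statement in Section 3.2, we can choose first $g$ and then $\epsilon$ so that the constant in Lemma 4.1 is at most $1+\eta/2$. Take $D$ and $H$ from Lemma 4.3.

If $i\notin H$ and $\partial_if\equiv1$, then $z=\mathbb E[D\nabla f]$ lies in $DV$ and has $z_i=1$. By (4) and Lemma 4.1, $1/v_i\le(1+\eta/2)\ell_i$. For $\rho_W>1/\epsilon$, (7) and the Cauchy–Schwarz inequality now give
$$\frac1N\sum_iv_i\ge\frac{(N-k/\epsilon)^2}{(1+\eta/2)Nk}=\frac{\rho_W}{1+\eta/2}\Big(1-\frac1{\epsilon\rho_W}\Big)^2 .$$
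With Lemma 4.2, this proves the lower bound.

For the upper bound, give $R$ orthonormal rows spanning a uniformly random subspace. The mean squared error of least squares in coordinate $i$ is the reciprocal of the leverage of $i$ in $V_{\Lambda\setminus\{i\}}$. That space is a uniformly random $k$-dimensional subspace of $\mathbb R^N$. The leverage therefore has the $\mathrm{Beta}(k/2,(N-k)/2)$ law, or equals $1$ if $k=N$. Its reciprocal has mean
$$\frac{N-2}{k-2}=\frac{B-W-1}{M-W-1}.\tag{8}$$
Averaging over $i$ and $\Lambda$ shows that some $R$ does at least this well. $\square$

To find the remaining gain, we need a sharper estimate of $v_i$. Define
$$c_r=\frac{\kappa_r^2}{4\,(r-1)!}.$$
From now on, $C$ denotes a constant that depends only on the noise law and may change from line to line.

**Lemma 4.4.** *Suppose that the noise is regular, is non-Gaussian, and satisfies a Poincaré inequality. There is an $\epsilon_0>0$, depending only on the noise law, with the following property. If $\epsilon\le\epsilon_0$ and $D,H$ are as in Lemma 4.3, then there exist $b_i\ge0$ such that $1/v_i(V)\le\ell_i+b_i$ for all $i\notin H$, and*
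$$\sum_{i\notin H}b_i\le(c_r+C\sqrt\epsilon)\sum_{j\notin H}\ell_j^{\,r-1}+C\epsilon^{3/2}|H|.\tag{9}$$

**Theorem 4.3.** *Suppose that the noise is regular, is non-Gaussian, and satisfies a Poincaré inequality. Then for all $1\le W\le M\le B$ and every $R\in\mathbb R^{M\times B}$,*
$$\mathcal L(R)\ge\rho_W-\big(c_r+C\rho_W^{-1/2}\big)\rho_W^{\,3-r}.\tag{10}$$
*The constant $c_r$ is sharp. If $\rho\to\infty$ through even integers and $W/M=o(\rho^{4-2r})$, then*
$$\inf_R\mathcal L(R)=\rho-(c_r+o(1))\,\rho^{3-r}.\tag{11}$$

*Proof.* Put $x=\rho_W$. By enlarging $C$, we may assume that $x$ is large. Apply Lemmas 4.3 and 4.4 with $\epsilon=4/x$, and write $c=c_r+C\sqrt\epsilon$ for the coefficient in (9).

For $t>0$ we have $1/t=2x-x^2t+(xt-1)^2/t$. The last term is nonnegative, and it is increasing for $t\ge1/x$. Taking $t=\ell_i+b_i$ for $i\notin H$ gives
$$v_i\ge2x-x^2(\ell_i+b_i)+u_i,\qquad u_i=x^2\ell_i\Big(1-\frac1{x\ell_i}\Big)_+^2 .$$
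Sum over $i\notin H$ and use (7), (9), and $xk=N$:
$$\sum_iv_i\ge xN+|H|\big(x^2\epsilon(1-C\sqrt\epsilon)-2x\big)+\sum_{i\notin H}\big(u_i-cx^2\ell_i^{\,r-1}\big).$$

The middle term is nonnegative for large $x$. A summand in the last term can be negative only if
$$\Big(1-\frac1{x\ell_i}\Big)_+^2<c\,\ell_i^{\,r-2}\le c\epsilon,$$
which forces $x\ell_i\le(1-\sqrt{c\epsilon})^{-1}$. Every summand is therefore at least $-c\,x^{3-r}(1-\sqrt{c\epsilon})^{1-r}$.

Lemma 4.2 now yields (10), and hence the lower bound in (11). The matching construction is given in the Appendix. $\square$

The receiver attaining (11) has a simple form. It adds the coordinates in groups of $\rho/2$, mixes the sums at rate $1/2$, and corrects the linear estimate with a polynomial of degree $r-1$ in the residual.

Whiteness alone does not suffice for these results, even when the entries are independent.

**Proposition 4.1.** *Suppose that $\xi$ takes countably many values and that $M>W$. If the row space of $R$ is a uniformly random $M$-dimensional subspace, then almost surely $\mathcal L(R,\Lambda)\le1$ for every $\Lambda$.*

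*Proof.* There are countably many differences $\Delta$ of possible noise vectors. Almost surely, $R\Delta\notin\operatorname{range}R_\Lambda$ for every $\Lambda$ and every such $\Delta$ not supported on $\Lambda$. Thus $y$ determines $n|_{\Lambda^c}$, and hence $(\alpha+n)|_\Lambda$. Using the latter as the estimate gives loss $1$. $\square$

We close this section with the relation to earlier work. Arias-Castro and Eldar [2] analyze noise folding through the noise covariance. Coluccia, Roumy, and Magli [5] compute the error of oracle least squares for Gaussian matrices. The factor $(B-W)/(M-W)$ also belongs to the least-squares theory: it is a rescaled inverse moment of the MANOVA law used by Haikin and Zamir [6]. The minimax bounds of [3, 4] treat unknown support in Gaussian noise, up to constant factors.

For non-Gaussian noise and arbitrary matrices, the best earlier bound we know combines the Cramér–Rao inequality with Zamir's Fisher information inequality [7]. In our setting it gives $\rho_W/J$, and $J>1$ for every regular non-Gaussian law. Theorem 4.2 removes the factor $J$, and Theorem 4.3 determines the next term.

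The underlying phenomenon is a central limit effect. Hall and Li [10] and Reeves [11] establish such effects for random projections, whereas a design-independent bound must hold for every projection. Closest to our method are the one-dimensional results of Johnson and Barron [8] and of Artstein, Ball, Barthe, and Naor [9]. The idea of moving a derivative onto other independent variables and then using orthogonality appears in [8]. Lemma A.1 carries it out for subspaces of any dimension and derivatives of any order.

## 5 Using the Bounds to Evaluate a CS Receiver

The wideband receiver considered in [1] has $\rho\approx160$ and a folding loss of about 22 dB. Suppose that it uses a random demodulator [18], so that $\mu=1/\rho$ in the time domain, and that the Nyquist-rate noise samples are independent and Laplace distributed.

For unit-variance Laplace noise, $J=2$ and $\theta_{\rm id}(x)=1/2+|x|/\sqrt2$, so $K=1$. The Cramér–Rao bound leaves room for a 3 dB gain from nonlinear recovery. By (5), the gain on any support is at most
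$$10\log_{10}(160/159)<0.03\ \text{dB}.$$

If instead the Laplace noise is independent in the sparsity basis, we may also optimize the matrix. Here $r=4$ and $\kappa_4=3$, so in the regime of (11) the optimal loss is $\rho-(3/8+o(1))/\rho$.

## 6 Conclusions and Recommendations for Future Work

For noise with independent, identically distributed, regular entries, our findings are as follows.

- The 3 dB per octave rule holds asymptotically, with leading constant one, for every matrix and every recovery algorithm.
- Under a Poincaré inequality, the largest possible saving is governed by the first nonzero cumulant of order $r\ge3$, with sharp constant $\kappa_r^2/(4(r-1)!)$.

Two questions remain open. The bound (10) holds at every sparsity, but we have matched its second term only for even $\rho$ and $W/M=o(\rho^{4-2r})$. We also have not treated densities with infinite Fisher information, such as the uniform law, which lie between Theorem 4.2 and Proposition 4.1.

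## Appendix

*Proof of Lemma 3.1.* Observing $y$ is equivalent to observing $(\alpha|_\Lambda+L,\,T)$. Subtracting $\mathbb E[L\mid T]$ from the first component gives the constant risk $\mathbb E\|L-\mathbb E[L\mid T]\|^2$.

Conversely, let $\alpha|_\Lambda$ be uniform on $[-a,a]^W$, and let $b<a$. In the Bayes risk, change variables to $x=\alpha|_\Lambda+L$ and keep only the region where $\|x\|_\infty\le a-b$ and $\|L\|_\infty\le b$. Every estimator then has Bayes risk at least
$$(1-b/a)^W\inf_\varphi\mathbb E\big[\|L-\varphi(T)\|^2\mathbf 1_b\big],\qquad\mathbf 1_b=\mathbf 1\{\|L\|_\infty\le b\}.$$
The infimum, over measurable $\varphi$, equals
$$\mathbb E[\|L\|^2\mathbf 1_b]-\mathbb E\,\frac{\|\mathbb E[L\mathbf 1_b\mid T]\|^2}{\mathbb E[\mathbf 1_b\mid T]},$$
with $0/0=0$. The ratio is dominated by $\mathbb E[\|L\|^2\mid T]$. Letting $a\to\infty$ and then $b\to\infty$ gives the matching lower bound. Finally, $C_c^\infty$ is dense in $L^2$ of the law of $T$. $\square$

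The next lemma is used in the proofs of both Lemma 4.1 and Lemma 4.4. We write $\tilde\partial_j=d_j\partial_j$.

**Lemma A.1.** *Suppose that the noise is regular, that $f\in\mathcal F(V)$, and that $\ell_j\le\epsilon$ for all $j$. Let $\Omega$ be a set of coordinates, and let $g_j\in L_0^2$ for $j\in\Omega$. Let $j_1,\dots,j_t$ be any indices, where $t\ge1$. Put $u=|\Omega|+t-1$, and assume that $u\epsilon<1$. Then*
$$\Big|\mathbb E\Big[\prod_{j\in\Omega}g_j(n_j)\;\tilde\partial_{j_1}\cdots\tilde\partial_{j_t}f\Big]\Big|^2\le\frac{t!\,J^t\,\ell_{j_1}\cdots\ell_{j_t}}{(1-u\epsilon)^t}\prod_{j\in\Omega}\|g_j\|^2\sum_{\substack{A\supseteq\Omega\\|A|=|\Omega|+t}}\|f_A\|^2 .$$

*Proof.* Let $U$ be a set of at most $u$ coordinates. By (4), every $z\in DV$ satisfies
$$z_j^2\le\ell_j\|z\|^2\le\frac{\ell_j}{1-u\epsilon}\,\big\|z|_{U^c}\big\|^2 .$$
Hence there is a fixed vector $c$, supported outside $U$, such that $z_j=c^Tz$ on $DV$ and $\|c\|^2\le\ell_j/(1-u\epsilon)$.

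Every partial derivative of $f$ also has its gradient in $V$. Taking $U=\Omega$, we may therefore replace $\tilde\partial_{j_1}$ by $\sum_{m\notin\Omega}c_md_m\partial_m$. The product over $\Omega$ does not depend on $n_m$, so (2) replaces $\partial_m$ by multiplication with $\psi(n_m)$. In the term indexed by $m$, repeat this step for $\tilde\partial_{j_2}$ with $U=\Omega\cup\{m\}$, and continue in the same way.

After $t$ steps the expectation has the form
$$\sum_{m_1,\dots,m_t}c_{m_1\cdots m_t}\,\mathbb E\Big[f\prod_{j\in\Omega}g_j(n_j)\prod_{a=1}^t\psi(n_{m_a})\Big].$$
The sum runs over distinct indices outside $\Omega$, and $\sum c_{m_1\cdots m_t}^2\le\ell_{j_1}\cdots\ell_{j_t}/(1-u\epsilon)^t$. Apply (3) and the Cauchy–Schwarz inequality, noting that each set $A$ occurs $t!$ times. $\square$

*Proof of Lemma 4.1.* By (2),
$$\mathbb E\,\tilde\partial_jf=d_j\,\mathbb E[g(n_j)f]-\mathbb E\big[(\theta_g(n_j)-1)\,\tilde\partial_jf\big].$$
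Regard the two terms on the right as vectors indexed by $j$. By (3), the first has norm at most $\|g\|\,|f|_1$. Since $\theta_g-1\in L_0^2$, Lemma A.1 with $\Omega=\{j\}$ and $t=1$ bounds the squared norm of the second by
$$2J\operatorname{Var}(\theta_g)\frac{\epsilon}{1-\epsilon}\,|f|_2^2 .$$
The triangle and Cauchy–Schwarz inequalities, with $|f|_1^2+|f|_2^2\le\mathbb Ef^2$, complete the proof. $\square$

*Proof of Lemma 4.3.* Write $V$ as the row space of a matrix with columns $w_j\in\mathbb R^k$. For $\eta>0$, minimize
$$\log\det\Big(\eta I+\sum_je^{t_j}w_jw_j^T\Big)-\epsilon\sum_jt_j\qquad\text{over }t\in(-\infty,0]^N .$$
A minimizer exists because the first term is at least $k\log\eta$. At a minimizer, put $d_j=e^{t_j/2}$ and $H=\{j:t_j<0\}$. The derivative of the first term with respect to $t_j$ is
$$\ell_j^\eta=d_j^2w_j^T\Big(\eta I+\sum_ld_l^2w_lw_l^T\Big)^{-1}w_j=\sup_x\Big\{2d_jw_j^Tx-\eta\|x\|^2-\sum_ld_l^2(w_l^Tx)^2\Big\}.$$
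Optimality gives $\ell_j^\eta\le\epsilon$, with equality on $H$. Taking a trace gives $\sum_j\ell_j^\eta\le k$. Thus (7) holds for the numbers $\ell_j^\eta$.

Let $\eta\to0$ along a sequence on which $H$ is constant and $d$ converges. The supremum above is lower semicontinuous in $(d,\eta)$, and at $\eta=0$ it equals $\sup_{z\in DV}(2z_j-\|z\|^2)=\ell_j$. The required inequalities therefore hold in the limit. $\square$

*Proof of Lemma 4.4.* Put $s=r-1\ge2$ and $\lambda=\kappa_r/s!$.

*Step 1: iterated kernels.* As with the higher-order Stein kernels of [14], define
$$\tau_0(x)=x,\qquad m_t=\mathbb E\theta_{\tau_t},\qquad\tau_{t+1}=\theta_{\tau_t}-m_t .$$
The Poincaré inequality places every $\tau_t$ in $L_0^2$. By (2),
$$\mathbb E[\tau_t\varphi]=m_t\,\mathbb E\varphi'+\mathbb E[\tau_{t+1}\varphi'].$$
Iterate this identity from $t=0$ with $\varphi(x)=e^{\mathrm i\omega x}$, divide by $\mathbb Ee^{\mathrm i\omega\xi}$, and compare Taylor coefficients at $\omega=0$. This gives $m_t=\kappa_{t+2}/(t+1)!$. The cumulants of orders $3,\dots,r-1$ vanish, so
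$$\mathbb E[\tau_1\varphi']=\lambda\,\mathbb E\varphi^{(s)}+\mathbb E[\tau_s\varphi^{(s)}]\tag{12}$$
for every smooth $\varphi$ with bounded derivatives.

*Step 2: the mean derivative tensor.* Fix $i\notin H$ and $f\in\mathcal F(V)$ with $\partial_if\equiv1$. Let $q^2=\sum_{t\ge2}|f|_t^2$, and define the symmetric tensor
$$G_{j_1\cdots j_s}=\mathbb E\,\tilde\partial_{j_1}\cdots\tilde\partial_{j_s}f .$$
It lies in $(DV)^{\otimes s}$, and $G_{i\cdots i}=0$. We claim that its Euclidean norm satisfies
$$\|G\|\le\big(\sqrt{s!}+C\sqrt\epsilon\big)\,q.\tag{13}$$

Fix all but two of the indices. The resulting matrix has columns in $DV$, so by (4) its diagonal carries at most a fraction $\epsilon$ of its squared norm. The entries of $G$ with a repeated index therefore contribute at most $\binom s2\epsilon\|G\|^2$ to $\|G\|^2$.

For distinct indices, (2) gives
$$G_{j_1\cdots j_s}=d_{j_1}\cdots d_{j_s}\,\mathbb E[\psi(n_{j_1})\cdots\psi(n_{j_s})f].$$
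Replace the factors $\psi(n_{j_a})$ by $n_{j_a}$ one at a time. The function $x-\psi(x)$ has kernel $\tau_1$, so each replacement changes the entry by at most
$$\Big|\mathbb E\Big[\tau_1(n_{j_a})\prod_{b\ne a}g_b(n_{j_b})\;\tilde\partial_{j_a}f\Big]\Big|,\qquad g_b\in\{\mathrm{id},\psi\}.$$
By Lemma A.1 with $|\Omega|=s$ and $t=1$, the squares of these changes sum to at most $C\epsilon|f|_{s+1}^2$. After all the replacements, (3) bounds the squared norm of the distinct-index part by $s!\,|f|_s^2$. This proves (13) when $\epsilon_0$ is small enough.

*Step 3: a bound on $v_i$.* The vector $z=\mathbb E[D\nabla f]$ satisfies $Pz=z$ and $z_i=1$. Put $\zeta_j=\mathbb E[\tau_1(n_j)\tilde\partial_jf]$. By (2), $z_j=d_j\mathbb E[n_jf]-\zeta_j$. Using (3) and (4), we obtain
$$1=\sum_jP_{ij}z_j\le\sqrt{\ell_i}\,|f|_1+\Big|\sum_jP_{ij}\zeta_j\Big|.\tag{14}$$

Set $\omega_j=\ell_j^s$ for $j\notin H$ and $\omega_j=\ell_j$ for $j\in H$. We claim that
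$$\zeta_j=\lambda G_{j\cdots j}+\sqrt{\omega_j}\,e_j,\qquad\text{with }\sum_je_j^2\le Cq^2.\tag{15}$$
For $j\notin H$ we have $d_j=1$, so (12) gives
$$\zeta_j-\lambda G_{j\cdots j}=\mathbb E[\tau_s(n_j)\tilde\partial_j^sf].$$
By Lemma A.1, the square of this quantity is at most $C\ell_j^s\sum_{A\ni j,\,|A|=s+1}\|f_A\|^2$. For $j\in H$, Lemma A.1 and (4) give, respectively,
$$\zeta_j^2\le C\ell_j\sum_{A\ni j,\,|A|=2}\|f_A\|^2,\qquad G_{j\cdots j}^2\le\ell_j\sum_lG_{j\cdots jl}^2 .$$
Summing over $j$ and using (13) proves (15).

Let $P_j$ be the $j$th column of $P$, and put $\Gamma_i=\sum_jP_{ij}P_j^{\otimes s}$. Since $G\in(DV)^{\otimes s}$, we have $G_{j\cdots j}=\langle G,P_j^{\otimes s}\rangle$. In particular, $G$ is orthogonal to $P_i^{\otimes s}$. If $a_i$ denotes the distance from $\Gamma_i$ to the span of $P_i^{\otimes s}$, then
$$\Big|\sum_jP_{ij}G_{j\cdots j}\Big|=|\langle\Gamma_i,G\rangle|\le a_i\|G\| .$$
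Combining this with (13)–(15) gives $1\le\sqrt{\ell_i}\,|f|_1+\sqrt{b_i}\,q$, where
$$\sqrt{b_i}=\Big(\frac{|\kappa_r|}{\sqrt{s!}}+C\sqrt\epsilon\Big)a_i+C\Big(\sum_jP_{ij}^2\,\omega_j\Big)^{1/2}.\tag{16}$$
The number $b_i$ does not depend on $f$. Since $|f|_1^2+q^2\le\mathbb Ef^2$, it follows that $1/v_i\le\ell_i+b_i$.

*Step 4: the constant $1/4$.* Define $\Gamma_i$ and $a_i$ as above for all $i$, and put
$$t_i=\langle\Gamma_i,P_i^{\otimes s}\rangle=\sum_jP_{ij}^{s+1}.$$
Since $P^2=P$,
$$\sum_i\|\Gamma_i\|^2=\sum_{i,j,l}P_{ij}P_{il}P_{jl}^s=\sum_{j,l}P_{jl}^{s+1}=\sum_it_i .$$
Indices with $\ell_i=0$ have $\Gamma_i=0$ and $t_i=0$, and may be omitted. For the others, $a_i^2=\|\Gamma_i\|^2-t_i^2/\ell_i^s$. Hence
$$\sum_ia_i^2=\sum_i\Big(t_i-\frac{t_i^2}{\ell_i^s}\Big)\le\frac14\sum_i\ell_i^s.\tag{17}$$

Write $\Sigma=\sum_{j\notin H}\ell_j^s$. Then $\sum_i\ell_i^s\le\Sigma+\epsilon^2|H|$, and
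$$\sum_{i,j}P_{ij}^2\,\omega_j=\sum_j\ell_j\omega_j\le\epsilon\Sigma+\epsilon^2|H|.$$
Apply Minkowski's inequality to (16) and use (17):
$$\Big(\sum_{i\notin H}b_i\Big)^{1/2}\le(\sqrt{c_r}+C\sqrt\epsilon)\sqrt\Sigma+C\epsilon\sqrt{|H|}.$$
Squaring with $(x+y)^2\le(1+\epsilon^{1/2})x^2+(1+\epsilon^{-1/2})y^2$ gives (9). $\square$

*Proof of the upper bound in (11).* Again put $s=r-1$. Fix a large power of two $m$, and an orthogonal $m\times m$ Hadamard matrix $Q$ with entries $\pm m^{-1/2}$.

*Step 1: one block.* Divide $m\rho$ coordinates into $2m$ groups of size $\rho/2$. Let $X_1,\dots,X_m,X_1',\dots,X_m'$ be the group sums of the noise, divided by $\sqrt{\rho/2}$. They are independent with unit variance. Their cumulants of orders $3,\dots,r-1$ vanish, and their $r$th cumulant is
$$\kappa'=\kappa_r(\rho/2)^{1-r/2}.$$
Take the $m$ linear measurements whose noise part is $Y=X+QX'$.

Suppose that the block contains exactly one active coordinate. Since $Q^TY=X'+Q^TX$, the two halves play the same role, and we may assume that it lies in group $i$ of the first half. Put $h_j=Q_{ij}$. Measurement $i$, multiplied by $\sqrt{\rho/2}$, estimates the active coefficient with error $\sqrt{\rho/2}\,Y_i$, where
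$$Y_i=X_i+\sum_lh_lX_l',\qquad\mathbb EY_i^2=2 .$$

The other measurements contain no signal. The receiver can therefore compute
$$U_j=\gamma\sum_{l\ne i}Q_{lj}Y_l,\qquad Z=\sum_jh_j\,\mathrm{He}_s(U_j),$$
where $\gamma=(2-2/m)^{-1/2}$ and $\mathrm{He}_s$ is the monic Hermite polynomial of degree $s$ for the standard normal law. The $U_j$ have unit variance, are uncorrelated with $Y_i$, and have mutual correlations $\pm1/(m-1)$. They do not involve $X_i$, and the coefficient of $X_l'$ in $U_j$ is $\gamma(\mathbf 1_{j=l}-h_jh_l)$.

For a centered variable $X$ with cumulants $\kappa_t(X)$ and a polynomial $\varphi$, the cumulant expansion [17] reads
$$\mathbb E[X\varphi(X)]=\sum_{t\ge2}\frac{\kappa_t(X)}{(t-1)!}\,\mathbb E\varphi^{(t-1)}(X).$$
Apply it to each summand of $Y_i$ in $\mathbb E[Y_i\,\mathrm{He}_s(U_j)]$. The terms with $t=2$ sum to zero because $Y_i$ and $U_j$ are uncorrelated. The terms with $2<t<r$ or $t>r$ vanish. Hence
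$$\mathbb E[Y_iZ]=\kappa'\gamma^s\sum_{j,l}h_jh_l(\mathbf 1_{j=l}-h_jh_l)^s=\kappa'\,2^{-s/2}\big(1+O(1/m)\big).$$

As $\rho\to\infty$ with $m$ fixed, all moments of the group sums converge to Gaussian moments. Therefore
$$\mathbb EZ^2\to s!\sum_{j,l}h_jh_l\,(\mathbb EU_jU_l)^s=s!\,\big(1+O(1/m)\big).$$
Subtracting the best multiple of $Z$ from the linear estimate leaves the mean squared error
$$\frac\rho2\Big(2-\frac{(\mathbb E[Y_iZ])^2}{\mathbb EZ^2}\Big)=\rho-c_r\rho^{3-r}\big(1+O(1/m)+o(1)\big),\tag{18}$$
whatever the value of the active coefficient.

*Step 2: the full matrix.* Reserve $M_0=\lceil\sqrt{WM}\,\rceil$ measurements, and use the others to build $\lfloor(M-M_0)/m\rfloor$ blocks on disjoint sets of coordinates. The hypothesis on $W/M$ gives $M_0/W\to\infty$ and $\rho M_0/M=o(\rho^{3-r})$.

At most $\rho(M_0+m)$ coordinates remain unassigned. Add them to existing groups, at most one per group, filling one block at a time. The enlarged blocks contain a fraction $O_m(\rho M_0/M)$ of all coordinates. In such a block, the linear estimate of a lone active coefficient has mean squared error at most $\rho+2$. Relative to (18), these blocks add $O_m(\rho M_0/M)$ to the average loss.

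For a uniformly random support, a given active coordinate shares its block with another with probability $O_m(W/M)$. In that event, estimate it by oracle least squares from the $M_0$ reserved measurements alone. Take these to be orthonormal rows spanning a uniformly random subspace of $\mathbb R^B$. By (8), the resulting error has mean $(B-W-1)/(M_0-W-1)$ for every support. For some fixed choice of the reserved rows, these coordinates therefore add $O_m(\rho W/M_0)$ to the average loss.

Both additions are $O_m(\rho\sqrt{W/M})=o(\rho^{3-r})$, and none of the errors depends on the values of the active coefficients. Letting first $\rho\to\infty$ and then $m\to\infty$ in (18) completes the proof. $\square$
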